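# FedTether: Tight Round Complexity of Teacher-Guided Perturbations under Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sharpness-aware methods for Federated Learning (FL) use global information to choose where a client evaluates its gradient. FedTeas does so with a distillation teacher and reports the same rate as unguided training. We determine how much any such guidance can gain under partial participation.

Suppose the client losses have $L$-Lipschitz gradients, $M$-Lipschitz Hessians and gradient heterogeneity $\sigma_g$, and the initial gap is at most $\Delta$. Each round samples $K\le N/2$ of an even number $N$ of clients, who compute exact gradients. Learning rates are constant, the local step sizes in a round sum to at most $1/L$, and perturbations have norm at most $\rho$. For sufficiently small $\varepsilon$, the optimal worst-case number of rounds needed to bring the expected average gradient norm of the global models to $\varepsilon$ is

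$$\Theta\!\left(\frac{\Delta\sigma_g^2}{K\varepsilon^4}\,\min\Big\{L,\ \frac{\varepsilon}{\rho}+\sqrt{M\varepsilon}\Big\}\right).$$

The lower bound holds on convex losses in dimension at most three, even against a teacher that knows every loss and every future client sample. A new method, FedTether, attains it whenever guidance can help. Guidance therefore cannot improve the exponent 4 without a Hessian assumption. With a Lipschitz Hessian it can reach $7/2$ and no lower.

## 1 Introduction

In FL, a server trains one model by averaging updates from sampled clients (McMahan et al., 2017). When clients hold different data, the sampling makes the global model fluctuate. Small learning rates suppress the fluctuation but slow progress. Balancing the two effects gives the familiar $O(\varepsilon^{-4})$ round bound.

FedTeas (Anonymous, 2027) combines Knowledge Distillation (KD) with Sharpness-Aware Minimization (SAM) according to a specific principle, stated in its Remark 1. The teacher chooses the perturbation, while the update remains a gradient step on the task loss. Its analysis treats the teacher as a source of bias and concludes that the FedSAM rate survives. This leaves open whether a teacher confined to the perturbation can improve the rate, and by how much.

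Oracle lower bounds cannot answer this question, because a teacher may already know the solution. Its difficulty is to keep the student there, using only forces that are gradients of the client losses. We analyze this control problem and make three contributions, under the assumptions of Section 4 and for sufficiently small $\varepsilon$.

- **A lower bound for every teacher.** For constant learning rates with total local step at most $1/L$, we prove the lower bound in the abstract at every radius (Theorem 2). For the squared gradient norm, the $\varepsilon^{-7/2}$ barrier extends to all predetermined schedules with effective step at most $1/L$ (Theorem 3).
- **A matching method.** FedTether perturbs along a clipped difference of student and teacher gradients, which is the KD gradient for linear softmax models. Under a Lipschitz Hessian, it needs $O(\varepsilon^{-7/2})$ rounds on nonconvex losses at any fixed positive radius (Theorem 1 and Corollary 1).
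- **A separation from unguided SAM.** With one local step, the number FedTether uses, FedSAM needs $\Omega(\varepsilon^{-4})$ rounds at every radius (Proposition 1).

## 2 Related Work

The federated objective is

$$f(w)=\frac1N\sum_{i=1}^N f_i(w).$$

FedSAM (Qu et al., 2022) applies SAM (Foret et al., 2021) locally, descending along $\nabla f_i(w+p)$ with $p=\rho\nabla f_i(w)/\|\nabla f_i(w)\|$. FedLESAM (Fan et al., 2024) builds $p$ from past global models, FedFFT (Yuan et al., 2026) filters it, and FedTeas mixes a KD gradient into it. FedVSSAM (Xiao et al., 2026) also modifies the descent direction. Under sampling noise, the guarantees for these methods decay as $T^{-1/2}$ in squared gradient norm, which corresponds to $\varepsilon^{-4}$ rounds. The FedTeas theorems display an unsquared norm, but we read them as statements about its square, which their proofs bound. Si & Yun (2023) and Adly & Le (2026) prove error floors for particular SAM rules.

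The closest lower bound is due to Drori & Shamir (2020). They show that SGD iterates with standard step sizes need $\Omega(\varepsilon^{-4})$ steps even on convex quadratics. Their gradients are evaluated at the iterate, which is our case $\rho=0$. The oracle bounds of Arjevani et al. (2023) hide the objective from the algorithm. Such arguments cannot give our exponents, since variance reduction achieves $O(\varepsilon^{-3})$ on our function class (Fang et al., 2018).

Upper bounds with exponent $7/2$ are known for other outputs or update rules. Fang et al. (2019) average iterates, and Cutkosky & Mehta (2020) combine extrapolated queries with normalized momentum. Cutkosky et al. (2023) obtain the rate $\rho^{-1}\varepsilon^{-3}$ when $\rho$ is the radius in a relaxed definition of stationarity. Our bounds concern the true gradient at unaveraged iterates of the unchanged update rule.

We borrow several ideas. Safaryan et al. (2023) identified the KD gradient with a difference of task gradients and showed that it reduces variance when used in the update. Our teacher uses the STORM estimator (Cutkosky & Orabona, 2019) and a nonlinear form of elastic coupling (Zhang et al., 2015). Lemma C.1 is an elementary discrete relative of the cost of confining Brownian motion (Lifshits & Setterqvist, 2015). Our main hard instance turns SAM's drift toward flat regions (Bartlett et al., 2023) into an obstruction for every perturbation rule.

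## 3 The Guided Family and FedTether

In round $t$, a set $S_t$ of $K$ clients is drawn uniformly, independently across rounds. Starting from $w^t_{i,0}=w^t$, each sampled client takes $E$ local steps, and the server aggregates:

$$w^t_{i,j+1}=w^t_{i,j}-\eta_l\nabla f_i(w^t_{i,j}+p^t_{i,j}),\qquad w^{t+1}=w^t+\frac{\eta_g}{K}\sum_{i\in S_t}(w^t_{i,E}-w^t).\tag{1}$$

The learning rates are positive and deterministic. We call $\gamma=\eta_g\eta_lE$ the effective step.

**Definition 1 (Guided method).** A guided method of radius $\rho\in[0,\infty]$ is any process (1) with $\|p^t_{i,j}\|\le\rho$. The perturbations may depend on all the losses, on extra randomness, and on the entire sequence $(S_t)$, including its future.

The family contains FedAvg, FedSAM, basic FedLESAM, and vanilla and decoupled FedTeas with any teacher, temperature and KD weights. FedTeasC and FedTeasM add corrections to the update and lie outside it.

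**FedTether** is a guided method with $E=1$. The server maintains a teacher $z^t$, and each sampled client uses

$$d_i^t=\nabla f_i(w^t)-\nabla f_i(z^t),\qquad p_i^t=\frac{d_i^t}{\max\{\mu_t,\ \|d_i^t\|/\rho\}}.\tag{2}$$

The teacher follows an estimate $m^t$ of $\nabla f(z^t)$ and is pulled toward the student:

$$z^{t+1}=z^t-\gamma\big(m^t-\mu_t(w^t-z^t)\big).\tag{3}$$

The stiffness of this tether is $\mu_t=\mu(\|w^t-z^t\|)$, where, for parameters $0<\Lambda\le L$ and $s>0$,

$$\mu(r)=\frac{\Lambda}{\max\{1-r/s,\ \Lambda/(3L)\}}.\tag{4}$$

It rises from $\Lambda$ at $r=0$ to $3L$, its value for all $r\ge s$. Appendix A gives the full algorithm.

**Remark 1.** For linear softmax models at temperature one, $d_i^t$ is the gradient of the KL divergence from teacher to student on client $i$'s data (Safaryan et al., 2023). For other models we take (2) as the definition. On a quadratic with Hessian $H_i$, the unclipped perturbation adds $H_i^2(w^t-z^t)/\mu_t$ to the gradient. This pulls the student toward the teacher whatever the signs of the eigenvalues, and it pulls hardest where a displacement changes the gradient most.

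## 4 Theoretical Analysis

### 4.1 Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and each $\nabla^2f_i$ is $M$-Lipschitz in operator norm. The value $M=\infty$ means that no Hessian condition is imposed.

**Assumption 2 (Heterogeneity and initial gap).** For all $i$ and $w$, $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$. Also, $f(w^0)-\inf f\le\Delta$.

**Assumption 3 (Partial participation).** $N$ is even and $1\le K\le N/2$.

All of $L,M,\sigma_g,\Delta$ are positive. With $M=\infty$, this is the partial-participation setting of FedTeas with exact local gradients. Write $\nu^2=\sigma_g^2/K$ and

$$A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|,\qquad Q_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2,\qquad \Lambda_\varepsilon=\min\Big\{L,\frac\varepsilon\rho+\sqrt{M\varepsilon}\Big\}.$$

We use $\varepsilon/0=\infty$ and $\varepsilon/\infty=0$. The letters $c,C$ denote positive absolute constants. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_0(L,M,\sigma_g,\Delta,K)$, a threshold that does not depend on $\rho$.

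**Theorem 1.** *Let Assumptions 1–2 hold with $M<\infty$, and let $\rho>0$. Suppose that*

$$0<\Lambda\le L,\qquad 0<s\le\min\Big\{\frac\rho4,\frac{\Lambda}{2M}\Big\},\qquad 0<\gamma\le10^{-4}\min\Big\{\frac{\Lambda^2}{L^3},\frac{\Lambda s}{L\sigma_g},\frac{\Lambda s^2}{\nu^2}\Big\}.\tag{5}$$

*Set $B=\frac{\Delta}{\gamma T}+\gamma\Lambda\nu^2+\frac{\nu^2(1+\log T)}{T}$. Then FedTether satisfies*

$$A_T\le45\sqrt B+\frac{340B}{\Lambda\rho},\qquad Q_T\le2100\Big(1+\frac{L}{M\rho}\Big)B.$$

*Proof.* See Appendix B.3. □

**Corollary 1 (Round complexity).** *Under Assumptions 1–2, for small $\varepsilon$ and every $\rho\in[0,\infty]$, a guided method with constant rates and $E=1$ achieves $A_T\le\varepsilon$ with*

$$T\le C\Delta\nu^2\Lambda_\varepsilon\,\varepsilon^{-4}.$$

*The method is FedTether if $\Lambda_\varepsilon<L$ and FedAvg otherwise. If $M<\infty$ and $\rho\ge L/M$, it also achieves $Q_T\le\varepsilon^2$, with $T\le C\Delta\nu^2\sqrt M\,\varepsilon^{-7/2}$.*

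*Proof.* See Appendix B.4. □

**Effect of the teacher.** The noise term of unguided SGD is $\gamma L\nu^2$, and FedTether replaces $L$ in it by $\Lambda$. A fixed radius $0<\rho<L/M$ is handled by increasing $M$ to $L/\rho$. Under a Lipschitz Hessian, every fixed positive radius therefore permits $Q_T=O(T^{-4/7})$.

### 4.2 Lower Bounds for Every Teacher

**Theorem 2.** *Under Assumption 3, for small $\varepsilon$ and every $\rho\in[0,\infty]$, there are convex $C^\infty$ losses in dimension at most three that satisfy Assumptions 1–2 and have the following property. Every guided method of radius $\rho$ with constant $E,\eta_l,\eta_g$, with $\eta_lEL\le1$, and with $A_T\le\varepsilon$ has*

$$T\ge c\,\Delta\nu^2\Lambda_\varepsilon\,\varepsilon^{-4}.$$

*Proof.* See Appendix C.2. □

The condition $\eta_lEL\le1$ is weaker than the one used in the FedTeas analysis. The instance is fixed before the method, so the learning rates may be tuned to it. Theorem 2 and Corollary 1 together give these regimes.

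| Regime | Optimal $T$, in units of $\Delta\sigma_g^2/K$ |
|---|---|
| $M=\infty$, any radius | $\Theta(L\varepsilon^{-4})$ |
| $M<\infty$ and $\rho\le\varepsilon/L$ | $\Theta(L\varepsilon^{-4})$ |
| $M<\infty$ and $\varepsilon/L\le\rho\le\sqrt{\varepsilon/M}$ | $\Theta(\rho^{-1}\varepsilon^{-3})$ |
| $M<\infty$ and $\rho\ge\sqrt{\varepsilon/M}$ | $\Theta(\sqrt M\,\varepsilon^{-7/2})$ |

For the squared norm, learning-rate schedules do not remove the last barrier.

**Theorem 3.** *Let Assumption 3 hold, let $M<\infty$, and let $\varepsilon$ be small. Fix $T$ and a deterministic schedule of $E,\eta_l,\eta_g$ with effective steps $\gamma_t\in(0,1/L]$. Suppose that on every convex $C^\infty$ instance in dimension at most three satisfying Assumptions 1–2, some perturbations of unrestricted size achieve $Q_T\le\varepsilon^2$. Then*

$$T\ge c\,\Delta\nu^2\sqrt M\,\varepsilon^{-7/2}.$$

*Proof.* See Appendix C.3. □

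**Proposition 1.** *Let Assumption 3 hold and let $\varepsilon$ be small. If FedSAM with $E=1$ and fixed $\gamma$, $T$ and $\rho<\infty$ achieves $A_T\le\varepsilon$ on every instance satisfying Assumptions 1–2, then $T\ge c\Delta\nu^2L\varepsilon^{-4}$.*

*Proof.* See Appendix C.4. □

**Consequences for FedTeas.** Under the FedTeas smoothness assumption, no change of teacher improves the exponent 4 of the vanilla method at constant rates with $\eta_lEL\le1$. The same holds under a Lipschitz Hessian if one keeps the radius $\rho=T^{-1/2}$ used in its proofs. In that case Theorem 2 gives $T\ge c\Delta\nu^2\min\{L\varepsilon^{-4},\sqrt T\varepsilon^{-3}\}$, and hence $T=\Omega(\varepsilon^{-4})$.

**The trade-off between damping and drift.** In our main hard instance, the available gradients form a disk whose boundary passes close to the origin. Any force that cancels noise in one coordinate pushes the model along the other, by an amount quadratic in that force. Too much damping therefore drives the model into a flat region where the gradient stays above the target. The instance is infinitely differentiable, and the exponent $7/2$ persists under any finite list of positive bounds on higher derivatives (Remark 2).

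## 5 Conclusion and Limitations

A teacher restricted to the perturbation can reduce the effective smoothness constant from $L$ to $\min\{L,\varepsilon/\rho+\sqrt{M\varepsilon}\}$. Under the assumptions of Theorem 2, no teacher can do better by more than a constant factor.

The results concern time-averaged stationarity of the global models. They do not address generalization, a selected or averaged output, or learning rates that adapt to the samples. The hard instances are not classification losses.

FedTether serves to establish tightness, and we have not tested it experimentally. It sends three vectors to each sampled client and receives two, and (2) differs from the KL gradient for general deep networks. If the update rule may be changed, direct variance reduction is faster.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

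Anonymous. FedTeas: Federated learning via teacher distillation and sharpness-aware minimization. Under review, *ICLR*, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

P. Bartlett, P. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

Z. Fan et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. *ICML*, 2024.

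C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications*, 2015.

H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Z. Qu et al. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

M. Safaryan, A. Peste, and D. Alistarh. Knowledge distillation performs partial variance reduction. *NeurIPS*, 2023.

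D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

B. Xiao et al. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144, 2026.

L. Yuan, Y. Yang, and D. Guo. FedFFT: Taming client drift in federated SAM via spectral perturbation filtering. arXiv:2607.04170, 2026.

S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

## A Pseudo Code

**Algorithm 1 (FedTether).** Set $z^0=w^0$, $m^0=0$ and $q_t=\max\{\gamma\Lambda,1/(t+1)\}$. For $t=0,\dots,T-1$:

1. The server computes $z^{t+1}$ by (3), samples $S_t$, and sends $w^t,z^t,z^{t+1}$.
2. Each client $i\in S_t$ computes $p_i^t$ by (2) and returns
$$w_i^t=w^t-\gamma\nabla f_i(w^t+p_i^t),\qquad n_i^t=\nabla f_i(z^{t+1})-(1-q_t)\nabla f_i(z^t).$$
3. The server sets
$$w^{t+1}=\frac1K\sum_{i\in S_t}w_i^t,\qquad m^{t+1}=(1-q_t)m^t+\frac1K\sum_{i\in S_t}n_i^t.$$

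## B Convergence Analysis for FedTether

### B.1 Update Rules

Sections B.1–B.3 assume the hypotheses of Theorem 1. We drop the round index, write $\mu$ for $\mu_t$, and let $\mathbb E_t$ denote expectation conditional on $S_0,\dots,S_{t-1}$. Define

$$v=w-z,\qquad b=\mu v,\qquad e=m-\nabla f(z),\qquad g=m-b,$$

$$h_i=\nabla f_i(w+p_i)-\nabla f_i(z),\qquad h=\frac1K\sum_{i\in S_t}h_i,\qquad \zeta=\frac1K\sum_{i\in S_t}\nabla f_i(z)-\nabla f(z).$$

Then $\mathbb E_t\zeta=0$, $\mathbb E_t\|\zeta\|^2\le\nu^2$ and $\|\zeta\|\le\sigma_g$. The updates become

$$z^{t+1}=z-\gamma g,\qquad v^{t+1}=v+\omega,\qquad \omega=-\gamma(h+b+\zeta-e).$$

Formula (2) defines $p_i$ for every client before $S_t$ is drawn. Put

$$P_i=\mu\langle p_i,d_i\rangle=\min\{\|d_i\|^2,\ \mu\rho\|d_i\|\},\qquad V=\|b\|^2+\frac1N\sum_{i=1}^NP_i,$$

where $P_i=\|d_i\|^2$ if $\rho=\infty$. Since $\mu\|p_i\|\le\|d_i\|$, we have $\mu\|p_i\|\le\sqrt{P_i}$. We call $p_i$ clipped if $\|d_i\|>\mu\rho$. A bar denotes the average of expectations over $t=0,\dots,T-1$.

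### B.2 Preliminary Lemmas

**Lemma B.1 (Restoring force).** *For every $i$, $\langle b,h_i+b\rangle\ge\frac15(\|b\|^2+P_i)$.*

*Proof.* First suppose $\|v\|>s$. Then $\mu=3L$, so $\|d_i\|\le\|b\|/3$ and

$$\|h_i\|\le\|d_i\|+L\|p_i\|\le\tfrac49\|b\|.$$

The left side of the claim is at least $\frac59\|b\|^2$, while $P_i\le\|b\|^2/9$. The claim follows.

Now suppose $\|v\|\le s$. By symmetry of the Hessian,

$$\langle v,\nabla f_i(w+p_i)-\nabla f_i(w)\rangle-\langle p_i,d_i\rangle=\int_0^1v^\top\big[\nabla^2f_i(w+rp_i)-\nabla^2f_i(w-rv)\big]p_i\,dr.$$

The right side has magnitude at most $\frac M2\|v\|\|p_i\|(\|v\|+\|p_i\|)$. Multiplying by $\mu$ and using $M\|v\|/(2\mu)\le1/4$ gives

$$\langle b,h_i+b\rangle\ge\|b\|^2+P_i-\|b\|\|d_i\|-\tfrac14\sqrt{P_i}\big(\|b\|+\sqrt{P_i}\big).$$

If $p_i$ is not clipped, then $\|d_i\|=\sqrt{P_i}$. The inequality $\frac54xy\le\frac34x^2+\frac{25}{48}y^2$ shows that the right side is at least $\frac14\|b\|^2+\frac{11}{48}P_i$.

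If $p_i$ is clipped, then $\|b\|\|d_i\|\le(s/\rho)P_i\le P_i/4$. The right side is then at least $\frac78\|b\|^2+\frac38P_i$. □

**Lemma B.2 (Tracking).** $\overline V\le60\,\overline{\|e\|^2}+160\gamma\Lambda\nu^2$.

*Proof.* Let $\psi(v)=\int_0^{\|v\|}r\mu(r)\,dr$, so that $\nabla\psi(v)=b$. At radius $r$, the Jacobian of $\nabla\psi$, where it exists, has eigenvalues $\mu(r)$ and $\mu(r)+r\mu'(r)$. The latter equals $\mu(r)^2/\Lambda$ before $\mu$ reaches $3L$, and equals $\mu(r)$ afterwards. Since $\mu$ is nondecreasing and at least $\Lambda$,

$$\psi(v+\omega)\le\psi(v)+\langle b,\omega\rangle+\frac{\mu(\|v\|+\|\omega\|)^2}{2\Lambda}\|\omega\|^2.\tag{6}$$

We claim that

$$\mu(\|v\|+\|\omega\|)^2\|\omega\|^2\le4\mu^2\|\omega\|^2+36L^2\gamma^2\|e\|^2.\tag{7}$$

If $\|v\|>s$, this holds because $\mu$ is already at its maximum. If $\|v\|\le s$, then $\|h\|\le2L^2s/\Lambda$ and $\|b\|\le3Ls$, so (5) gives

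$$\gamma\|h+b+\zeta\|\le\gamma\Big(\frac{5L^2s}{\Lambda}+\sigma_g\Big)\le\frac{\Lambda s}{12L}.$$

There are two subcases.

- If $\gamma\|e\|\le\Lambda s/(12L)$, then $\|\omega\|\le\Lambda s/(6L)$. The function $1/\mu(\cdot)$ is $1/(\Lambda s)$-Lipschitz, so $1/\mu(\|v\|+\|\omega\|)\ge1/\mu-1/(6L)\ge1/(2\mu)$.
- Otherwise $\|\omega\|\le2\gamma\|e\|$, and we use $\mu(\cdot)\le3L$.

This proves (7).

Smoothness gives $\mu\|h_i\|\le L(\|b\|+\sqrt{P_i})$, so $\mathbb E_t\mu^2\|h\|^2\le2L^2V$. Therefore

$$\mathbb E_t\mu^2\|\omega\|^2\le4\gamma^2\big(11L^2V+9L^2\|e\|^2+\mu^2\nu^2\big).$$

By (4), $\mu\le\Lambda+\|b\|/s$. The last term in (6) thus has conditional expectation at most

$$\frac{\gamma^2L^2}{\Lambda}\big(88V+90\|e\|^2\big)+16\gamma^2\nu^2\Big(\Lambda+\frac{V}{\Lambda s^2}\Big)\le\gamma\Big(\frac V{20}+\|e\|^2\Big)+16\gamma^2\Lambda\nu^2,$$

where we used (5). Lemma B.1 and Young's inequality give

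$$\mathbb E_t\langle b,\omega\rangle\le-\frac{\gamma V}5+\gamma\Big(\frac V{20}+5\|e\|^2\Big).$$

Combining these bounds,

$$\mathbb E_t\psi(v^{t+1})\le\psi(v)-\frac{\gamma V}{10}+6\gamma\|e\|^2+16\gamma^2\Lambda\nu^2.$$

Sum over $t$, using $v^0=0$ and $\psi\ge0$. □

**Lemma B.3 (Estimation error).** $\overline{\|e\|^2}\le2B+2\cdot10^{-4}\,\overline{\|g\|^2}$.

*Proof.* The difference $e^{t+1}-(1-q_t)e^t$ is the centered sample mean of the vectors

$$q_t\nabla f_i(z^t)+\big(\nabla f_i(z^{t+1})-\nabla f_i(z^t)\big).$$

These vectors are determined before $S_t$ is drawn, so

$$\mathbb E_t\|e^{t+1}\|^2\le(1-q_t)^2\|e^t\|^2+2q_t^2\nu^2+2L^2\gamma^2\|g^t\|^2.$$

We have $q_0=1$ and $1/q_t\le1/q_{t-1}+1$. The latter implies $(1-q_t)^2q_{t-1}+q_t^2\le q_t$. By induction,

$$\mathbb E\|e^{t+1}\|^2\le2q_t\nu^2+2L^2\gamma^2\sum_{j\le t}(1-\gamma\Lambda)^{t-j}\,\mathbb E\|g^j\|^2.$$

Also, $\|e^0\|^2=\|\nabla f(w^0)\|^2\le2L\Delta\le2\Delta/\gamma$. Average over $t$, and use $\sum_{t<T}q_t\le\gamma\Lambda T+1+\log T$ and $\gamma L^2/\Lambda\le10^{-4}$. □

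### B.3 Proof of Theorem 1

Since $g=\nabla f(z)+e-b$ and $\gamma L\le1/2$, smoothness gives

$$f(z^{t+1})\le f(z)-\frac\gamma2\|\nabla f(z)\|^2-\frac\gamma4\|g\|^2+\frac\gamma2\|e-b\|^2.$$

Summing over $t$,

$$\overline{\|\nabla f(z)\|^2}+\tfrac12\overline{\|g\|^2}\le2B+2\overline{\|e\|^2}+2\overline V.\tag{8}$$

With Lemma B.2, this gives $\overline{\|g\|^2}\le644B+244\overline{\|e\|^2}$. Lemma B.3, Lemma B.2 and (8) then yield, in turn,

$$\overline{\|e\|^2}\le3B,\qquad\overline V\le340B,\qquad\overline{\|\nabla f(z)\|^2}\le688B.$$

Now $\nabla f(w)=\nabla f(z)+\frac1N\sum_id_i$ and $\|d_i\|\le\sqrt{P_i}+P_i/(\Lambda\rho)$. By Jensen's inequality,

$$A_T\le(\sqrt{688}+\sqrt{340})\sqrt B+\frac{340B}{\Lambda\rho},$$

which proves the first bound.

For the second bound, if $\|v\|>s$ then $\|d_i\|\le\|b\|$. If $\|v\|\le s$, then $\|d_i\|\le Ls$, so

$$\|d_i\|^2\le\Big(1+\frac{Ls}{\Lambda\rho}\Big)P_i\le\Big(1+\frac{L}{M\rho}\Big)P_i.$$

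Hence $Q_T\le1376B+680\big(1+L/(M\rho)\big)B$. □

### B.4 Proof of Corollary 1

Choose

$$\Lambda=\Lambda_\varepsilon,\qquad s=\frac{\varepsilon}{4\Lambda},\qquad\gamma=\frac{10^{-6}\varepsilon^2}{\Lambda\nu^2},\qquad T=\Big\lceil\frac{10^6\Delta}{\gamma\varepsilon^2}\Big\rceil.$$

If $\Lambda=L$, use zero perturbations. For small $\varepsilon$ we have $\gamma\le1/L$, so

$$\mathbb E_tf(w^{t+1})\le f(w^t)-\frac\gamma2\|\nabla f(w^t)\|^2+\frac L2\gamma^2\nu^2.$$

This gives $A_T^2\le Q_T\le2\Delta/(\gamma T)+\gamma L\nu^2\le\varepsilon^2$.

Otherwise $\Lambda\rho\ge\varepsilon$ and $\Lambda^2\ge M\varepsilon$, which give the conditions on $s$ in (5). The condition $\gamma\le10^{-4}\Lambda s^2/\nu^2$ holds by substitution. The ratios $\gamma L^3/\Lambda^2$ and $\gamma L\sigma_g/(\Lambda s)$ are $O(\sqrt\varepsilon)$ uniformly in $\rho$. So (5) holds for small $\varepsilon$.

Since $T\ge\Delta\nu^2\sqrt M\varepsilon^{-7/2}$, we also have $B\le3\cdot10^{-6}\varepsilon^2$ for small $\varepsilon$. Theorem 1 gives $A_T\le\varepsilon$. If $\rho\ge L/M$, it gives $Q_T\le\varepsilon^2$ as well, and in that case $\Lambda_\varepsilon\le2\sqrt{M\varepsilon}$ for small $\varepsilon$. □

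## C Lower Bounds

### C.1 Hard Instances and Preliminary Lemmas

Give half of the clients the sign $\xi_i=1$ and the other half $\xi_i=-1$. In this appendix,

$$\zeta_t=\frac{\sigma_g}{K}\sum_{i\in S_t}\xi_i,\qquad\Gamma=\sum_{t<T}\gamma_t.$$

**Lemma C.1 (Cost of confinement).** *Let $u_{t+1}=u_t-\beta_t(c_t+\zeta_t)$, where the $\beta_t>0$ are deterministic and the $c_t$ are arbitrary random variables. Let $\mathcal G\subseteq\{0,\dots,T-1\}$ be a random set containing $0$, and put $\tau=\max\mathcal G$. Fix times $0\le t_1<\dots<t_k<T$ with $k\ge2$ and $\beta_{t_j}\ge\theta>0$. Suppose that, for some $W,F>0$:*

1. *$|u_t|\le W/2$ for all $t\in\mathcal G$;*
2. *$\mathbb E\,\#\{j:t_j\notin\mathcal G\}\le k/400$;*
3. *$\mathbb E\sum_{t<\tau}\beta_t|c_t|\le k\theta F$.*

*If $F\le\nu/800$, then $\theta\le800W/\nu$. If in addition $k\ge\nu^2/F^2$, then $\theta\le10^6WF/\nu^2$.*

*Proof.* The $\zeta_t$ are independent and symmetric, with

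$$\mathbb E\zeta_t^2=\nu^2\frac{N-K}{N-1}\in[\nu^2/2,\nu^2].$$

Hoeffding (1963, Theorem 4) shows that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Hence $\mathbb E\zeta_t^4\le3\nu^4$.

Fix an integer $1\le n\le k/2$. For $1\le j\le k-n$, let

$$Z_j=\sum_{t_j\le t<t_{j+n}}\beta_t\zeta_t,\qquad\Sigma_j=\sum_{t_j\le t<t_{j+n}}\beta_t^2\ge n\theta^2.$$

Then $\mathbb EZ_j^2\ge\nu^2\Sigma_j/2$ and $\mathbb EZ_j^4\le3\nu^4\Sigma_j^2$. The Paley–Zygmund inequality states that $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$. With $Y=Z_j^2$, it gives

$$\Pr\big(|Z_j|\ge\nu\theta\sqrt n/2\big)\ge1/48.$$

Let $J$ be the set of $j$ for which this event occurs and both $t_j$ and $t_{j+n}$ lie in $\mathcal G$. By condition 2,

$$\mathbb E|J|\ge k/96-k/200\ge k/200.$$

For $j\in J$, the recursion and condition 1 give

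$$|Z_j|\le W+\sum_{t_j\le t<t_{j+n}}\beta_t|c_t|.$$

This holds on every sample path, so $c_t$ may depend on future samples. Every time in these windows is less than $\tau$ and lies in at most $n$ windows. Sum over $j\in J$, take expectations, and divide by $k\theta$:

$$\frac{\nu\sqrt n}{400}\le\frac W\theta+nF.$$

Taking $n=1$ proves the first claim. For the second, take $n=\lfloor(\nu/(800F))^2\rfloor$, which lies in $[1,k/2]$. Then $nF\le\nu\sqrt n/800$ and $\sqrt n\ge\nu/(800\sqrt2F)$. Hence $\theta\le800^2\sqrt2\,WF/\nu^2\le10^6WF/\nu^2$. □

**The instances.** Fix an even $C^\infty$ function $H$ with $H(0)=0$. On $[0,\infty)$, require $H''$ to be nonincreasing, to equal $1$ on $[0,1/2]$, to vanish on $[3/2,\infty)$, and to have integral $1$. Then $|H'|\le1$ and $H'=1$ on $[3/2,\infty)$. By concavity, $H'(r)\ge2r/3$ on $[0,3/2]$.

The function $H(\|\cdot\|)$ on $\mathbb R^2$ is convex and $C^\infty$, with a 1-Lipschitz gradient. Outside a ball it equals the norm minus a constant, so each of its derivatives of positive order is bounded. Let $c_0>0$ be a Lipschitz constant for its Hessian.

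Our instances have the form

$$f_i=\phi_0(y)+\phi+\xi_i\sigma_gu,\qquad\text{so that}\qquad f=\phi_0+\phi.$$

The *slope block* is

$$\phi_0(y)=\frac\Delta3H\Big(\frac{6\varepsilon y}{\Delta}\Big),\qquad y_0=\frac{\Delta}{2\varepsilon}.$$

The block $\phi$ starts at a minimizer and is one of the following.

- The *quadratic block* is $\phi(u)=\lambda u^2/2$, with $0<\lambda\le L$.
- The *disk block*, with $0<a\le R$ and $R\ge c_0L^2/M$, is
$$\phi(x,u)=\frac{R^2}{L}H\Big(\frac LR\sqrt{x^2+u^2}\Big)-(R-a)x.$$

The disk block is minimized at the point $(x_0,0)$ with $H'(Lx_0/R)=1-a/R$. Its gradient is $L$-Lipschitz and its Hessian is $(c_0L^2/R)$-Lipschitz. Every derivative of $\phi_0$ of order at least two tends to zero uniformly as $\varepsilon\to0$, and $\phi_0(y_0)\le\Delta$. For small $\varepsilon$, the instances are therefore convex and $C^\infty$ and satisfy Assumptions 1–2.

**Lemma C.2 (Required total step).** *On any instance containing the slope block, $A_T\le\varepsilon$ implies $T\ge2$ and $\Gamma>\Delta/(8\varepsilon^2)$.*

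*Proof.* We have $|\phi_0'|\le2\varepsilon$ everywhere, so round $t$ changes $y$ by at most $2\varepsilon\gamma_t$, whatever the perturbations. If $T=1$ or $\Gamma\le\Delta/(8\varepsilon^2)$, then $y_t\ge\Delta/(4\varepsilon)$ for all $t<T$. There $\phi_0'=2\varepsilon$, so $A_T\ge2\varepsilon$. □

**Lemma C.3 (Damping causes drift).** *For the disk block, let $\mathcal G=\{t<T:\|\nabla\phi(x_t,u_t)\|<a\}$ and $\tau=\max\mathcal G$. Suppose $a\Gamma\ge3R/L$. For arbitrary perturbations, we can write $u_{t+1}=u_t-\gamma_t(c_t+\zeta_t)$, where on every sample path*

$$|u_t|\le\frac{3a}{2L}\quad(t\in\mathcal G),\qquad\sum_{t<\tau}\gamma_t|c_t|\le2\Gamma\sqrt{Ra}.$$

*Proof.* Every value of $\nabla\phi$ lies in the disk of radius $R$ centered at $(a-R,0)$. Let $(c_t',c_t)$ be the average of the $KE$ values of $\nabla\phi$ used in round $t$. By (1),

$$x_{t+1}=x_t-\gamma_tc_t',\qquad u_{t+1}=u_t-\gamma_t(c_t+\zeta_t).$$

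The average lies in the same disk, so

$$c_t'\le a-R+\sqrt{R^2-c_t^2}\le a-\frac{c_t^2}{2R}.\tag{9}$$

If $\|(x,u)\|\ge3R/(2L)$, then $\nabla\phi(x,u)$ lies on the boundary circle and has norm at least $a$. Hence $\|(x_t,u_t)\|<3R/(2L)$ for $t\in\mathcal G$. In that ball $|\partial_u\phi|\ge\frac23L|u|$, which proves the bound on $u_t$.

Both $0$ and $\tau$ belong to $\mathcal G$. Summing (9) gives

$$\frac{3R}{L}\ge x_\tau-x_0\ge\frac1{2R}\sum_{t<\tau}\gamma_tc_t^2-a\Gamma.$$

Thus $\sum_{t<\tau}\gamma_tc_t^2\le4Ra\Gamma$, and the Cauchy–Schwarz inequality completes the proof. □

**Lemma C.4 (Constant rates).** *Suppose $T\ge2$ and $\gamma T>\Delta/(8\varepsilon^2)$. Suppose conditions 1–3 of Lemma C.1 hold with*

$$k=T,\qquad\theta\ge\gamma/2,\qquad\varepsilon\le F\le\nu/800,\qquad W\le\Delta/(12800\nu).$$

*Then $T\ge c\Delta\nu^2/(\varepsilon^2WF)$.*

*Proof.* The first conclusion of Lemma C.1 gives $\gamma\le1600W/\nu$. Therefore

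$$T>\frac{\Delta\nu}{12800W\varepsilon^2}\ge\frac{\nu^2}{\varepsilon^2}\ge\frac{\nu^2}{F^2}.$$

The second conclusion now applies and gives $\gamma\le2\cdot10^6WF/\nu^2$. Substitute this into $\gamma T>\Delta/(8\varepsilon^2)$. □

### C.2 Proof of Theorem 2

Set

$$\lambda_1=\min\{L,\varepsilon/\rho\},\qquad\lambda_2=\min\{L,\sqrt{M\varepsilon}\},\qquad\lambda=\max\{\lambda_1,\lambda_2\}\ge\Lambda_\varepsilon/2.$$

Assume $A_T\le\varepsilon$ on the instance chosen below. Lemma C.2 gives $T\ge2$ and $\gamma T>\Delta/(8\varepsilon^2)$. Let $a=400\varepsilon$, and let $\mathcal G$ be the set of times $t<T$ at which $\|\nabla\phi\|<a$. By Markov's inequality, condition 2 of Lemma C.1 holds with $k=T$.

**Case 1: $\lambda_2\ge\lambda_1$.** Use the disk block with $R=\max\{a,c_0L^2/M\}$. For small $\varepsilon$, we have $a\Gamma\ge50\Delta/\varepsilon\ge3R/L$. Lemma C.3 gives conditions 1 and 3 with $\theta=\gamma$, $W=3a/L$ and $F=2\sqrt{Ra}$. Moreover,

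$$WF=6\max\Big\{\frac{a^2}{L},\ \frac{\sqrt{c_0}\,a^{3/2}}{\sqrt M}\Big\}\le\frac{C\varepsilon^2}{\lambda}.$$

**Case 2: $\lambda_1>\lambda_2$.** Use the quadratic block with curvature $\lambda$. Let $\pi_j$ be the $u$-coordinate of a client's $j$th perturbation. Its local displacement satisfies $\delta_0=0$ and

$$\delta_{j+1}=(1-\eta_l\lambda)\delta_j-\eta_l(\lambda u_t+\lambda\pi_j+\xi_i\sigma_g).$$

Put $\kappa=\frac1E\sum_{j<E}(1-\eta_l\lambda)^j$. Since $\eta_lEL\le1$, the summands are nonnegative, and Bernoulli's inequality gives $\kappa\ge1/2$. Unrolling the recursion and averaging over clients gives

$$u_{t+1}=u_t-\kappa\gamma(c_t+\zeta_t),\qquad|c_t|\le\lambda|u_t|+\lambda\rho\le\lambda|u_t|+\varepsilon.$$

Since $A_T\le\varepsilon$, conditions 1 and 3 hold with $\theta=\kappa\gamma$, $W=800\varepsilon/\lambda$ and $F=2\varepsilon$. Again $WF\le C\varepsilon^2/\lambda$.

In both cases $F\ge\varepsilon$. Both $W$ and $F$ tend to zero with $\varepsilon$, uniformly in $\rho$, because $\lambda\ge\lambda_2$. For small $\varepsilon$, Lemma C.4 gives $T\ge c\Delta\nu^2\lambda\varepsilon^{-4}$. □

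**Remark 2 (Higher derivatives).** For $j\ge3$, the $j$th derivative of the disk block is bounded by $C_jL(M/L)^{j-2}$, where $C_j$ depends only on $j$. Given finitely many positive bounds on derivatives of order at least three, run the construction with a small enough constant in place of $M$. For small $\varepsilon$, the instance meets all these bounds, and the lower bound remains $\Omega(\varepsilon^{-7/2})$.

### C.3 Proof of Theorem 3

Since $A_T^2\le Q_T$, Lemma C.2 gives $\Gamma>\Delta/(8\varepsilon^2)$. Put $D=\varepsilon^2T$ and $R=c_0L^2/M$. As $\gamma_t\le1/L$, we have $D\ge L\Delta/8$.

Order the steps as $\gamma_{(1)}\ge\dots\ge\gamma_{(T)}$. Let $k_0=\lceil C_1D\rceil$, where $C_1$ is large enough in terms of $L,M,\nu,\Delta$ alone. In particular, we require

$$C_1D\ge1,\qquad20/\sqrt{C_1}\le R,\qquad80RD\sqrt{C_1}\ge\nu^2.\tag{10}$$

Fix $k$ with $k_0<k\le T$. Use the disk instance with $a=20\sqrt{D/k}$, together with perturbations that achieve $Q_T\le\varepsilon^2$ on it. We have $20\varepsilon\le a\le R$, so $a\Gamma\ge3R/L$ for small $\varepsilon$. By Markov's inequality, the expected number of times outside $\mathcal G$ is at most $D/a^2=k/400$.

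Let $t_1<\dots<t_k$ be the times of the $k$ largest steps. By Lemma C.3, conditions 1–3 of Lemma C.1 hold with

$$\theta=\gamma_{(k)},\qquad W=\frac{3a}{L},\qquad F=\frac{2\Gamma\sqrt{Ra}}{k\theta}.$$

Since $\Gamma\ge k\theta$, (10) gives $kF^2\ge4kRa=80R\sqrt{Dk}\ge\nu^2$. So either $F>\nu/800$ or $\theta\le10^6WF/\nu^2$. Solving each alternative for $\theta$ and adding the results,

$$\gamma_{(k)}\le C\,\frac{\Gamma\sqrt R\,D^{1/4}}{\nu}\,k^{-5/4}+C\Big(\frac{\Gamma D^{3/4}}{\nu^2\sqrt M}\Big)^{1/2}k^{-7/8}.$$

This inequality involves only the schedule, so we may sum it over $k_0<k\le T$.

- The first terms sum to at most $4C\Gamma\sqrt R\,C_1^{-1/4}/\nu$, which is at most $\Gamma/2$ for large $C_1$.
- For the second terms, use $\sum_{k\le T}k^{-7/8}\le8T^{1/8}$ and $D^{3/4}T^{1/4}=\varepsilon^{3/2}T$.
- The steps with $k\le k_0$ contribute at most $k_0/L\le2C_1\varepsilon^2T/L$.

Consequently,

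$$\frac\Gamma2\le\frac{2C_1\varepsilon^2T}{L}+8C\Big(\frac{\Gamma\varepsilon^{3/2}T}{\nu^2\sqrt M}\Big)^{1/2}.$$

Young's inequality gives

$$\Gamma\le\frac{8C_1\varepsilon^2T}{L}+\frac{256C^2\varepsilon^{3/2}T}{\nu^2\sqrt M}.$$

For small $\varepsilon$, the first term is at most the second. Combining this with $\Gamma>\Delta/(8\varepsilon^2)$ proves the theorem. □

### C.4 Proof of Proposition 1

Applied to the slope block alone, Lemma C.2 gives $T\ge2$ and $\gamma T>\Delta/(8\varepsilon^2)$.

Now take $f_i(u)=Lu^2/2+\xi_i\sigma_gu$ with $u_0=0$. Whenever $L|u_t|<\sigma_g$, the FedSAM perturbation of client $i$ is $\rho\xi_i$. At other times it differs from $\rho\xi_i$ by at most $2\rho$. With $\theta=\gamma(1+L\rho/\sigma_g)$, we therefore have

$$u_{t+1}=u_t-\theta(c_t+\zeta_t),\qquad|c_t|\le L|u_t|+2\sigma_g\mathbf 1\{L|u_t|\ge\sigma_g\}\le3L|u_t|.$$

Let $\mathcal G=\{t<T:L|u_t|<400\varepsilon\}$. Since $A_T\le\varepsilon$, conditions 1–3 of Lemma C.1 hold with $k=T$, $W=800\varepsilon/L$ and $F=3\varepsilon$. For small $\varepsilon$, Lemma C.4 gives $T\ge c\Delta\nu^2L\varepsilon^{-4}$. □
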